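# A Sign-Change Proof of the Convergence Rate for Prediction in Measurement Error Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When past and future covariates carry measurement errors with different, known distributions, a response $Y$ can be predicted from a future measurement $T$ by estimating $E(Y|T)$. Carroll, Delaigle and Hall (2009) proposed a kernel estimator for this purpose, and found its pointwise convergence rate under boundedness, smoothness and kernel conditions. We give a short proof of their theorem, under conditions implied by theirs. The estimator is the zero of a random straight line, so it can be located from the sign of that line at two points. Only one second moment is needed. The denominator is not analyzed and the ratio is not expanded. The argument yields a finite-sample inequality, and the rate for two error types follows by bounding an integral. As a complement, we prove their minimax lower bound for a sufficiently large class when, in addition to their hypotheses, the future error is ordinary smooth of an order not exceeding the number of derivatives assumed. An example shows that the bound can fail without this restriction on the order.

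**Some Key Words:** Deconvolution, Errors-in-variables, Estimating equation, Heteroscedastic errors, Minimax rates, Prediction

**Short title:** A Sign-Change Proof for Prediction

## 1 Introduction

Suppose that we observe $(W_j,Y_j)$, $j=1,\dots,n$, where

$$
W_j=X_j+U_j,\qquad E(Y_j|X_j)=g(X_j). \tag{1.1}
$$

The triples $(X_j,Y_j,U_j)$ are independent, each $X_j$ has density $f_X$, and $U_j$ is independent of $(X_j,Y_j)$. The error densities are known and may vary with $j$. A future pair $(X,Y)$ has the same $f_X$ and $g$, but we see only $T=X+U^F$, where $U^F$ is independent of $(X,Y)$ and has its own known density. The target is $\mu(t)=E(Y|T=t)$.

Carroll, Delaigle and Hall (2009), henceforth CDH, estimated $\mu$ by a ratio of two kernel sums. Their main result, Theorem 4.1, gives the convergence rate of this ratio for general error distributions. Their Theorem 4.2 specializes the rate to two error types, and their Theorem 4.3 is a lower bound. (Numbers refer to the authors' manuscript version.) The estimator descends from the deconvolution kernels of Stefanski and Carroll (1990) and Fan and Truong (1993), and uses the heteroscedastic weights of Delaigle and Meister (2007). Mynbaev and Martins-Filho (2015) obtained consistency for a wider class of kernels and under fractional smoothness, and asymptotic normality for two error types. We do not pursue those extensions.

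The customary analysis of such a ratio has several stages. One bounds the bias and variance of the numerator, and transfers the bounds to the denominator. One then decomposes the difference of two ratios, restricts to an event on which the denominator is bounded below, and bounds the probability of the complement. Thiam (2026) writes this out for a closely related heteroscedastic estimator. The proofs of CDH are in an online supplement that we have not seen, so our comparison is with this customary scheme.

Our proof of their Theorem 4.1 retains one mean and one variance calculation, and replaces all the other stages by one observation: a straight line that is positive at one point and negative at another has a unique zero, which lies between them. The two moment calculations are classical, and we claim no novelty for them. The observation also has a history. Fieller (1954) studied ratios through the combination "numerator minus $\theta$ times denominator". Locating the root of a monotone estimating equation by its signs is standard in M-estimation; see Huber (1964) and, for kernel regression, Härdle (1984). What we add is the use of this device for the CDH estimator, whose weights can be negative, and the resulting finite-sample bound.

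Section 2 defines the estimator. Section 3 states the general rate, the two-error rate and, under additional conditions, a corrected lower bound. Section 4 contains the proofs. The proof of the main theorem is Section 4.1, which depends on no other result of this paper or of CDH.

## 2 Estimator

Write $f^{\rm Ft}(s)=\int e^{isx}f(x)\,dx$, and let $\varphi_j$ and $\varphi_F$ be the characteristic functions of $U_j$ and $U^F$. Where $f_T>0$ we have $\mu=d/f_T$, with

$$
f_T(x)=E\{f_X(x-U^F)\},\qquad d(x)=E\{(gf_X)(x-U^F)\}. \tag{2.1}
$$

For a real kernel $K$ and a bandwidth $h>0$, define

$$
\Psi_j(s)=\frac{\varphi_j(-s)}{\sum_{l}|\varphi_l(s)|^2},\qquad
L_j(x)=\frac1{2\pi}\int e^{-isx}K^{\rm Ft}(hs)\,\varphi_F(s)\,\Psi_j(s)\,ds .
$$

Each $L_j$ is real, since replacing $s$ by $-s$ conjugates the integrand. In the notation of CDH, $L_j(x)=h^{-1}K_{T,j}(x/h)$, and their estimator (2.7) is

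$$
\tilde\mu(t)=\frac{\sum_j Y_jL_j(t-W_j)}{\sum_j L_j(t-W_j)}. \tag{2.2}
$$

If the denominator vanishes, we count the estimation error as infinite. We shall use two identities that are immediate from the definition of the weights:

$$
\sum_j\Psi_j\varphi_j=1,\qquad \sum_j|\Psi_j|^2=\frac{1}{\sum_j|\varphi_j|^2}. \tag{2.3}
$$

## 3 Theoretical properties

### 3.1 The general case

For a constant $B>0$ and an integer $k\ge1$, we assume that:

$$
f_X\le B,\ \text{ and }\ E(Y_j^2|X_j)\le B\ \text{ for all } j; \tag{3.1}
$$

$$
f_T \text{ and } d \text{ are } k \text{ times differentiable, with } |f_T^{(k)}|\le B \text{ and } |d^{(k)}|\le B; \tag{3.2}
$$

$$
\begin{gathered}
\textstyle\int(1+|u|^k)|K(u)|\,du<\infty,\quad \int K=1,\quad \int u^\ell K(u)\,du=0\ \text{ for } 1\le \ell<k,\\
\text{and } K^{\rm Ft}\text{ has compact support};
\end{gathered} \tag{3.3}
$$

$$
\textstyle\sum_j|\varphi_j(s)|^2>0\ \text{ for all } s. \tag{3.4}
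$$

Conditions (4.1)–(4.4) of CDH imply these, after normalization of $K$. They take $g$ and $f_X$ to be bounded with $k$ bounded derivatives, and the regression errors to be centered, independent of the covariates and of uniformly bounded variance. This gives (3.1). It also gives (3.2), by Leibniz's rule and differentiation under the expectations in (2.1). Their kernel is $O(|u|^{-k-1-c})$ for some $c>0$, is bounded, and has the required vanishing moments and compactly supported transform. It has $K^{\rm Ft}(0)>0$, and dividing $K$ by this number leaves $\tilde\mu$ unchanged and multiplies $v(h)$, below, by a constant. Finally, (3.4) is part of their condition (4.4).

After a change of variable, the variance factor (4.6) of CDH is

$$
v(h)=n\int\frac{|K^{\rm Ft}(hs)|^2\,|\varphi_F(s)|^2}{\sum_j|\varphi_j(s)|^2}\,ds. \tag{3.5}
$$

**Theorem 3.1.** *Assume (3.1)–(3.4), and let $f_T(t)>0$. For all $n\ge1$, $h>0$ and $0<\lambda\le1$,*

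$$
P\{|\tilde\mu(t)-\mu(t)|\ge\lambda\}\le C_0\,\frac{v(h)/n+h^{2k}}{\lambda^2f_T(t)^2}, \tag{3.6}
$$

*where $C_0$ depends only on $B$, $k$ and $K$. In particular, if $h\to0$ and $n/v(h)\to\infty$, then*

$$
\tilde\mu(t)=\mu(t)+O_p\big(\{v(h)/n\}^{1/2}+h^k\big). \tag{3.7}
$$

Formula (3.7) is the conclusion of Theorem 4.1 of CDH, under the same bandwidth conditions. No assumption is made on the decay of the characteristic functions, and individual $\varphi_j$ may have zeros.

### 3.2 The two-error case

Now let $U^F$ and $U_1,\dots,U_m$ have density $f_{(1)}$, and let $U_{m+1},\dots,U_n$ have density $f_{(2)}$. Denote the characteristic functions by $\varphi_{(1)}$ and $\varphi_{(2)}$. Suppose that, for positive constants $\alpha,\beta,C_1,C_2$ and all $s$,

$$
|\varphi_{(2)}(s)|\ge C_1(1+|s|)^{-\alpha},\qquad |\varphi_{(1)}(s)|\le C_2(1+|s|)^{-\beta}. \tag{3.8}
$$

Put $\delta=\alpha-\beta+\frac12$. Let $v_1(h)$ equal $h^{-2\delta}$, $|\log h|$ or $1$ according as $\delta>0$, $\delta=0$ or $\delta<0$. Negative powers of zero are read as $\infty$.

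**Theorem 3.2.** *Assume (3.1)–(3.4) and (3.8), and let $f_T(t)>0$. If $h\to0$ and $mh\to\infty$, then*

$$
\tilde\mu(t)=\mu(t)+O_p\big(h^k+\min\{(mh)^{-1/2},\,(n-m)^{-1/2}v_1(h)^{1/2}\}\big).
$$

This contains Theorem 4.2 of CDH, whose further condition $n/v_1(h)\to\infty$ is not needed.

### 3.3 Lower bounds

We remain in the two-error case. Following CDH, let $\mathcal F=\mathcal F(a,b,C,k)$ consist of the joint densities of $(X,Y)$ for which the first $k$ derivatives of $\mu$ and $f_X$ are bounded by $C$, $E(Y^2|X=x)\le C$ for all $x$, and $f_X\ge1/C$ on $[a,b]$. Let $f_{(1)}$ and $f_{(2)}$ be symmetric and suppose that, for $\ell=0,1,2$,

$$
\limsup_{|s|\to\infty}|s|^{\alpha+\ell}\,|\varphi_{(2)}^{(\ell)}(s)|<\infty,\qquad
\liminf_{|s|\to\infty}|s|^{\beta+\ell}\,|\varphi_{(1)}^{(\ell)}(s)|>0. \tag{3.9}
$$

These are their conditions (4.14) and (4.15). We also require that

$$
\varphi_{(1)}(s)=O(|s|^{-\beta})\quad\text{as } |s|\to\infty. \tag{3.10}
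$$

Condition (3.10) belongs to the ordinary smooth setting in which CDH introduce their lower bound, but it is not listed in their theorem. Define

$$
\rho_n(r)=\min\{m^{-r/(2r+1)},\,(n-m)^{-r/(2r+2\delta)}\}.
$$

**Theorem 3.3.** *Assume that the error densities are symmetric, that (3.9) and (3.10) hold, that $\delta>0$, and that $C$ exceeds a constant depending on $a$, $b$ and $k$. Put $r=\max(k,\beta)$. For each real $w$ there is $c>0$ such that, with the infimum taken over all estimators,*

$$
\liminf_{n\to\infty}\ \inf_{\check\mu}\ \sup_{\mathcal F}\ P\{|\check\mu(w)-\mu(w)|>c\,\rho_n(r)\}\ge\tfrac14 .
$$

Theorem 4.3 of CDH asserts a lower bound of order $\rho_n(k)$ for every $\beta$. When $\beta\le k$, this is the rate above. When $\beta>k$ the assertion can fail, because convolution with $f_{(1)}$ makes $\mu$ smoother than the definition of $\mathcal F$ demands.

**Proposition 3.4.** *Let $k=2$ and $f_{(1)}(u)=f_{(2)}(u)=\frac14(1+|u|)e^{-|u|}$. Then (3.9) and (3.10) hold with $\alpha=\beta=4$, so that $\delta=\frac12$. Nevertheless, for a suitable kernel and bandwidth, every $w$ and every $c>0$,*

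$$
\sup_{\mathcal F}P\{|\tilde\mu(w)-\mu(w)|>c\,\rho_n(2)\}\to0 .
$$

## 4 Proofs

We write $\lesssim$ for inequality up to a constant factor. In Section 4.1 the factor depends only on $B$, $k$ and $K$.

### 4.1 Proof of Theorem 3.1

Write $\mu=\mu(t)$. By (3.1), $|g|\le B^{1/2}$ and hence $|\mu|\le B^{1/2}$. Put

$$
S(\theta)=\sum_j(Y_j-\theta)\,L_j(t-W_j),\qquad q_\theta=d-\theta f_T .
$$

The function $S$ is affine in $\theta$. If $S(\mu-\lambda)>0>S(\mu+\lambda)$, then it has a unique zero, which is $\tilde\mu(t)$ and lies strictly between $\mu-\lambda$ and $\mu+\lambda$. Now $q_\theta(t)=\pm\lambda f_T(t)$ at $\theta=\mu\mp\lambda$. So $S$ has the required signs unless $|S(\theta)-q_\theta(t)|\ge\lambda f_T(t)$ at one of these two points. By Markov's inequality, (3.6) therefore follows from

$$
E\{S(\theta)-q_\theta(t)\}^2\lesssim h^{2k}+v(h)/n\qquad\text{for } |\theta|\le B^{1/2}+1. \tag{4.1}
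$$

*Mean.* We have $\varphi_F(s)\,E\{(Y_j-\theta)e^{isW_j}\}=\varphi_j(s)\,q_\theta^{\rm Ft}(s)$, since both sides equal $\varphi_F\varphi_j\{(g-\theta)f_X\}^{\rm Ft}$ evaluated at $s$. The first identity in (2.3) and Fourier inversion then give

$$
E\,S(\theta)=\frac1{2\pi}\int e^{-ist}K^{\rm Ft}(hs)\,q_\theta^{\rm Ft}(s)\,ds=\int K(u)\,q_\theta(t-hu)\,du .
$$

Both steps are legitimate because the integrands in $s$ are continuous with compact support, and $q_\theta$ is bounded and integrable. By Taylor's theorem, (3.2) and (3.3), the right side differs from $q_\theta(t)$ by at most $B(1+|\theta|)\,h^k\int|u^kK(u)|\,du/k!$.

*Variance.* The summands of $S(\theta)$ are independent. By (3.1), $E\{(Y_j-\theta)^2|X_j,U_j\}\lesssim1$, and the density of $W_j$ is at most $B$. Plancherel's theorem and the second identity in (2.3) give

$$
\operatorname{var}S(\theta)\lesssim\sum_jE\,L_j(t-W_j)^2\le B\sum_j\int L_j^2=\frac{B\,v(h)}{2\pi n}.
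$$

This proves (4.1), and hence (3.6). To obtain (3.7), fix $M>0$ and take $\lambda=M[\{v(h)/n\}^{1/2}+h^k]$. For large $n$ we have $\lambda\le1$, and the bound in (3.6) is at most $C_0/\{Mf_T(t)\}^2$. ∎

### 4.2 Proof of Theorem 3.2

Keep one term at a time in the denominator of (3.5). By (3.8),

$$
\frac{|\varphi_{(1)}(s)|^2}{m|\varphi_{(1)}(s)|^2+(n-m)|\varphi_{(2)}(s)|^2}
\lesssim\min\Big\{\frac1m,\ \frac{(1+|s|)^{2\delta-1}}{n-m}\Big\}.
$$

The factor $K^{\rm Ft}(hs)$ is bounded and vanishes outside an interval $|s|\le\text{const.}/h$. Integration gives, for $h\le\frac12$,

$$
v(h)/n\lesssim\min\{(mh)^{-1},\ v_1(h)/(n-m)\}.
$$

This tends to zero because $mh\to\infty$, so (3.7) applies. ∎

### 4.3 Proof of Theorem 3.3

We use Le Cam's two-point method. The heavy-tailed design density and the perturbation of product form follow Fan (1991) and Fan and Truong (1993). A band-limited perturbation is also used by Thiam (2026), following Delaigle and Meister (2007).

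Let $f$ be the standard Cauchy density. Choose $\psi\not\equiv0$ with $\psi^{\rm Ft}$ smooth, even, nonnegative and supported in $1\le|s|\le2$. For a small constant $\eta>0$, put

$$
h=\rho_n(r)^{1/r},\qquad \tau=\eta h^{r-\beta},\qquad p(x)=\tau\,\psi\{(x-w)/h\},\qquad p_\nu=p*f_{(\nu)}\quad(\nu=1,2).
$$

Then $h\to0$, and we take $n$ large. Implied constants do not depend on $n$, $m$, $\eta$ or $x$.

*Size of the perturbation.* Let $\gamma_1=\beta$ and $\gamma_2=\alpha$. We first check that

$$
\int_1^2\Big|\frac{\partial^\ell}{\partial s^\ell}\,\varphi_{(\nu)}(s/h)\Big|\,ds\lesssim h^{\gamma_\nu},\qquad \ell=0,1,2. \tag{4.2}
$$

For $\nu=2$ this is immediate from (3.9). For $\nu=1$, (3.9) and the intermediate value property of derivatives show that $\varphi_{(1)}$, $\varphi_{(1)}'$ and $\varphi_{(1)}''$ each have constant sign for large $s$. Thus $|\varphi_{(1)}'|$ is eventually monotone, and it must decrease because $\varphi_{(1)}$ is bounded. By (3.10),

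$$
(s/2)\,|\varphi_{(1)}'(s)|\le|\varphi_{(1)}(s)-\varphi_{(1)}(s/2)|\lesssim s^{-\beta}.
$$

This and (3.10) give (4.2) for $\ell=0,1$. For $\ell=2$ the integral equals $h^{-1}|\varphi_{(1)}'(2/h)-\varphi_{(1)}'(1/h)|\lesssim h^\beta$.

Next, we have

$$
p_\nu(w+hx)=\frac{\tau}{2\pi}\int e^{-isx}\,\psi^{\rm Ft}(s)\,\varphi_{(\nu)}(s/h)\,ds .
$$

Put $\omega(x)=\{1+(x-w)^2/h^2\}^{-1}$, so that $\omega\lesssim f$ and $\int\omega=\pi h$. Differentiating $\ell$ times in $x$, integrating by parts twice in $s$ and using (4.2), we obtain the first bound below:

$$
|p_\nu^{(\ell)}|\lesssim\tau h^{\gamma_\nu-\ell}\,\omega\quad(0\le\ell\le k),\qquad |p|\lesssim\tau\omega,\qquad |p_1(w)|\gtrsim\tau h^\beta. \tag{4.3}
$$

The second holds because $\psi$ decreases rapidly. The third follows from (3.9) and the constant sign of $\varphi_{(1)}$. Also $f*f_{(\nu)}\gtrsim f$, because $f(x-u)\ge f(x)/\{2(1+u^2)\}$.

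*Two members of $\mathcal F$.* On $\mathbb R\times[-1,1]$ consider the functions $f(x)/2$ and $\{f(x)+y\,p(x)\}/2$. For small $\eta$, (4.3) gives $|p|\le f$, so both are densities. Both have $f_X=f$ and $E(Y^2|X)=\frac13$. Their targets are $\mu_0=0$ and $\mu_1=p_1/(3f_T)$, where $f_T=f*f_{(1)}$.

The Cauchy density satisfies $|f^{(\ell)}|\lesssim f$. Hence $|f_T^{(\ell)}|\lesssim f_T$, and so $|(1/f_T)^{(\ell)}|\lesssim1/f_T\lesssim1/f$. Leibniz's rule and (4.3) now give $|\mu_1^{(\ell)}|\lesssim\eta h^{r-k}\le\eta$ for $\ell\le k$. Both densities therefore lie in $\mathcal F$ when $C$ is large enough to accommodate $f$ and $\eta$ is small. Moreover, $\Delta=|\mu_1(w)|\gtrsim\eta\,\rho_n(r)$.

*Distance between the two samples.* An observation with error density $f_{(\nu)}$ has density $(f*f_{(\nu)})/2$ under the first model and $(f*f_{(\nu)}+y\,p_\nu)/2$ under the second. Their chi-squared divergence is

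$$
\chi^2_\nu=\frac13\int\frac{p_\nu^2}{f*f_{(\nu)}}\lesssim\tau^2h^{2\gamma_\nu}\int\omega\lesssim\tau^2h^{2\gamma_\nu+1}.
$$

By the choice of $h$,

$$
m\chi_1^2+(n-m)\chi_2^2\lesssim\eta^2\{mh^{2r+1}+(n-m)h^{2r+2\delta}\}\le2\eta^2.
$$

For small $\eta$, the divergence between the laws $P_0$ and $P_1$ of the whole sample is thus $(1+\chi_1^2)^m(1+\chi_2^2)^{n-m}-1\le1$. By the Cauchy–Schwarz inequality, $|P_0(A)-P_1(A)|\le\frac12$ for every event $A$.

Take $A=\{|\check\mu(w)|\le\Delta/3\}$. Then either $P_0(A^c)\ge\frac14$ or $P_1(A)\ge\frac14$. In each case the estimation error exceeds $\Delta/3$ with probability at least $\frac14$. ∎

### 4.4 Proof of Proposition 3.4

The common characteristic function is $(1+s^2)^{-2}$, so (3.9) and (3.10) hold with $\alpha=\beta=4$. Also $\rho_n(2)\ge n^{-2/5}$.

Throughout $\mathcal F$ we have $|g|\le C^{1/2}$. We also have $f_X\le C^{1/2}$, since $f_X$ is a density with $|f_X'|\le C$. The function $f_{(1)}''(u)=\frac14(|u|-1)e^{-|u|}$ is absolutely continuous with an integrable derivative. Hence $f_T=f_X*f_{(1)}$ and $d=(gf_X)*f_{(1)}$ have continuous third derivatives, bounded uniformly over $\mathcal F$. Furthermore,

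$$
f_T(w)\ge C^{-1}\int_a^bf_{(1)}(w-x)\,dx>0 .
$$

So Theorem 3.1 applies uniformly over $\mathcal F$ with $3$ in place of $k$, if $K^{\rm Ft}$ is smooth, even, compactly supported and equal to $1$ near zero. All errors have the same distribution, so $v(h)=h^{-1}\int|K^{\rm Ft}|^2$. Taking $h=n^{-1/7}$ and $\lambda=cn^{-2/5}$ in (3.6) bounds the probability in question by a constant multiple of $n^{4/5-6/7}$, which tends to zero. ∎
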